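# Strong Regret and Violation in Constrained MDPs with One Audited Constraint per Episode

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in *constrained MDPs* (CMDPs) under *strong* regret and *strong* violation, which forbid cancellations between episodes. Known algorithms for these metrics observe the costs of all $m$ constraints in every episode. We let the learner *audit* only $k$ constraints per episode, possibly just one. If the audits follow a schedule fixed in advance, the price is multiplicative: with states $X$, actions $A$ and $T$ episodes, regret plus violation is $\Omega(\sqrt{|X||A|(m/k)T})$.

We show that adaptive audits make the price *additive*. With unknown transitions, horizon $L$, and no Slater condition, our algorithm attains $\widetilde{\mathcal O}\big(\mathrm{poly}(L)\sqrt{(|X||A|+m/k)T}\big)$ strong regret and violation. This is optimal in $|X|,|A|,m,k$ and $T$, up to logarithms. In fact, the Markov policy played in *every* episode $t$ is optimal and feasible up to $\widetilde{\mathcal O}\big(\mathrm{poly}(L)\sqrt{(|X||A|+m/k)/t}\big)$. The algorithm is a primal-dual scheme that estimates no transition model and solves no optimization problem.

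## 1 Introduction

In a CMDP (Altman, 1999), a learner maximizes its expected reward while keeping $m$ expected costs below given thresholds. When the costs describe safety requirements, a cautious episode should not make up for a dangerous one. Strong regret and strong violation capture this by summing only the positive parts of the per-episode errors.

Efroni et al. (2020) bounded both metrics by $\widetilde{\mathcal O}(\sqrt T)$ using linear programming. Stradi et al. (2025) obtained this rate with an efficient primal-dual algorithm, `CPD-PO`. Their key step is to let the dual player *best respond*. After each episode, it tests the current policy against every constraint and penalizes those that appear violated.

This step needs every cost to be observed in every episode. In applications, observing a cost may require a human review or a laboratory test. A system with a thousand requirements may be able to check only a few per interaction. Cycling through the constraints gives each one a $k/m$ fraction of the data, and so multiplies the error by $\sqrt{m/k}$.

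For metrics that allow cancellations, there is a classical remedy. Two bandit learners solve a matrix game with a number of samples proportional to the *sum* of its dimensions (Grigoriadis and Khachiyan, 1995; Auer et al., 2002). However, only their average play is good, and strong metrics charge for every oscillation around that average. This leads to the following question.

> *Can a learner avoid **cancellations** while auditing a **single constraint** per episode, and pay only for the **sum** of the size of the MDP and the number of constraints?*

We show that it can. Let
$$M:=\lceil m/k\rceil,\qquad D:=L^2|X|(|A|+L)+M .$$
Our results are the following.

- In every feasible CMDP, with high probability, the policy of each episode $t$ has suboptimality and violation $\widetilde{\mathcal O}(L\sqrt{D/t})$. Both strong metrics are therefore $\widetilde{\mathcal O}(L\sqrt{DT})$ (Theorem 1).
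- Given a Slater margin, the strong violation becomes independent of $T$, while the strong regret remains of order $\sqrt T$ (Theorem 2).
- The term $L\sqrt{mT/k}$ is unavoidable (Theorem 3). Together with the lower bound for unconstrained MDPs, this shows that Theorem 1 is tight up to logarithms and a factor of at most $L^{3/2}$.
- Every algorithm with non-adaptive audits pays for the product $|X||A|\cdot m/k$ (Theorem 4).

The table compares primal-dual methods. Logarithms and lower-order terms are omitted, the first two rows show only the dependence on $T$, and $\rho$ is the Slater margin.

| | Costs observed | Needs $\rho>0$ | Strong regret | Strong violation |
|---|---|---|---|---|
| Müller et al. (2024) | all | yes | $T^{0.93}$ | $T^{0.93}$ |
| Zuo et al. (2026) | all | yes | $T^{5/6}$ | $1$ |
| Stradi et al. (2025) | all | yes | $L^3m\lvert X\rvert\sqrt{\lvert A\rvert T}/\rho$ | $L^3m\lvert X\rvert\sqrt{\lvert A\rvert T}$ |
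| Theorem 1 | any $k\ge1$ | no | $L\sqrt{DT}$ | $L\sqrt{DT}$ |
| Theorem 2 | any $k\ge1$ | yes | $L^2\sqrt{DT}/\rho$ | $L^2D/\rho$ |

In particular, our bounds with one audit per episode improve on those of `CPD-PO` with all $m$ costs observed.

## 2 Related Works

**Strong metrics in CMDPs.** Müller et al. (2024), Kitamura et al. (2024) and Zuo et al. (2026) control individual iterates by regularizing the Lagrangian, at rates slower than $t^{-1/2}$. Tran et al. (2026) study the final iterate in structured CMDPs, and C. Liu et al. (2026) study the sample complexity of returning one good policy. Without Slater's condition, Zhou (2026) proves $\widetilde{\mathcal O}(d^{5/2}L^2\sqrt T)$ strong bounds in $d$-dimensional linear CMDPs, and Yu et al. (2026) bound regret and strong violation in adversarial linear CMDPs. To our knowledge, no earlier work on these metrics limits the number of constraints observed. For unconstrained problems, guarantees that hold in every episode were studied by J. Liu et al. (2024).

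**Matrix games.** The closest results concern $d\times d$ zero-sum games with bandit feedback and observed actions. Hait et al. (2026) obtain a duality gap of $\widetilde{\mathcal O}(d^2/\sqrt t)$ in every round, and Zhang (2026) obtains the optimal $\widetilde{\mathcal O}(\sqrt{d/t})$. Applied to the matrix of costs minus thresholds, Zhang's result already gives the case of Theorem 1 with $L=1$, $k=1$ and no reward. The general problem adds two difficulties. The learner must reach states through unknown transitions while every policy stays near-optimal and near-feasible. Moreover, without Slater's condition, the Lagrange multipliers admit no a priori bound.

**Techniques.** We use several known ideas.

- Playing the running average of an internal learner appears in Cutkosky (2019) and Cai et al. (2025).
- Stochastic primal-dual methods for the linear program of an MDP or CMDP appear in Jin and Sidford (2020) and Chen et al. (2022), who assume a simulator or a given data distribution.
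- Our state prices are queue lengths, as in backpressure routing (Tassiulas and Ephremides, 1992).
- Our primal update has an optimistic bias in the style of Exp3.P (Auer et al., 2002).
- We cancel the variance of importance weights with a negative regret term, in the spirit of Agarwal et al. (2017). The logarithmic sum that makes this affordable is familiar from coverability arguments (Xie et al., 2023).
- Exponentially growing penalties replace Slater's condition in Sinha and Vaze (2024).

## 3 Preliminaries

### 3.1 Constrained Markov Decision Processes

We use the loop-free model of Stradi et al. (2025). The finite state space $X$ is partitioned into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$, and $h(x)$ is the layer of $x$. The action space $A$ is finite. A *pair* is $z=(x,a)$ with $x\ne x_L$, and the transition law $P(\cdot|z)$ is supported on the next layer.

Each pair has a mean reward $r(z)\in[0,1]$ and mean costs $g_i(z)\in[0,1]$ for $i\in[m]$. The thresholds $\alpha_i\in[0,L]$ are known. We add a dummy constraint with $g_0\equiv0$ and $\alpha_0=0$, and write $g(z)$ and $\alpha$ for the vectors indexed by $\{0,\dots,m\}$.

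For a Markov policy $\pi$, let $q^\pi(z)$ and $q^\pi(x)$ be the probabilities of visiting $z$ and $x$. For a function $c$ on pairs, let $V^\pi(c):=\langle q^\pi,c\rangle$.

### 3.2 Offline Optimization in CMDPs

The benchmark is
$$\mathrm{OPT}:=\max\{V^\pi(r):V^\pi(g_i)\le\alpha_i\ \text{ for all } i\in[m]\}.$$
We assume only that this problem is feasible, and denote a solution by $\pi^*$. The Slater margin $\rho:=\max_\pi\min_{i\in[m]}(\alpha_i-V^\pi(g_i))$ may be zero. The error of a policy is
$$\mathrm{gap}(\pi):=\max\Big\{0,\ \mathrm{OPT}-V^\pi(r),\ \max_{i\in[m]}\big(V^\pi(g_i)-\alpha_i\big)\Big\}.$$

### 3.3 Online Learning with Audits

The learner does not know $P$, $r$ or the $g_i$. Before episode $t$, it chooses a Markov policy $\pi_t$ and an *audit set* $\mathcal I_t\subseteq[m]$ of size at most $k$, where $1\le k\le m$.

The environment draws reward and cost vectors with entries in $[0,1]$ and means $r$ and $g_i$. These are i.i.d. across episodes and independent of the transitions. The learner observes its trajectory, the rewards along it, and the costs along it *for the constraints in $\mathcal I_t$ only*. The usual feedback model is the case $k=m$.

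The strong regret and the strong violation are
$$R_T:=\sum_{t=1}^T[\mathrm{OPT}-V^{\pi_t}(r)]^+,\qquad V_T:=\max_{i\in[m]}\sum_{t=1}^T[V^{\pi_t}(g_i)-\alpha_i]^+ .$$
A violation counts whether or not it is audited. Both metrics are at most $\sum_{t\le T}\mathrm{gap}(\pi_t)$.

## 4 Parameters Estimation

Partition $[m]$ into $M$ groups of size at most $k$. Given a policy $\pi$ and a positive distribution $\nu$ on $\{0,\dots,m\}$, one episode produces one *record*, as follows.

1. Toss a fair coin. On heads, draw $I\sim\nu$ and audit constraint $I$, or nothing if $I=0$. On tails, audit a uniformly random group.
2. Play $\pi$ and draw $h$ uniformly from $\{0,\dots,L-1\}$.
3. Store the audit choice, the *label* $z=(x_h,a_h)$, the next state $x'$, the reward $\tilde r$ at $z$, and the audited costs $\tilde g_i$ at $z$. Set $\tilde g_0=0$.

Given a reward weight $\beta\in(0,1]$ and a distribution $\lambda$ on $\{0,\dots,m\}$, define the Lagrangian reward $f(z):=\beta r(z)-\langle\lambda,g(z)\rangle$. A record gives the estimators
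$$\hat f:=\beta\tilde r-2\,\mathbf 1\{\text{heads}\}\frac{\lambda_I}{\nu_I}\tilde g_I,\qquad \hat g_i:=2M\,\mathbf 1\{\text{tails and } i\text{ is audited}\}\,\tilde g_i .$$

The label equals $z$ with probability $q^\pi(z)/L$. Conditionally on the label, $x'\sim P(\cdot|z)$ and
$$\mathbb E[\hat f]=f(z),\qquad \mathbb E[\hat g_i]=g_i(z),\qquad 0\le\hat g_i\le 2M,\qquad \mathbb E[\hat g_i^2]\le2M. \tag{1}$$
Moreover, $\hat f\in[-6,1]$ whenever $\lambda\le3\nu$ coordinatewise.

## 5 A Primal-Dual Algorithm with Audits

Our algorithm, *audited primal-dual* (`A-PD`), uses records to route fictitious mass through the MDP. It keeps a ledger of the mass sent along each pair. The policy that it plays chooses actions in proportion to this ledger.

### 5.1 The `A-PD` Algorithm

The internal computation consists of *steps*, organized at three levels.

- A *block* is a sequence of steps that share one batch of records.
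- A *run* is a sequence of blocks with a fixed reward weight $\beta$.
- A *phase* is a sequence of runs with $N$ steps in total.

A phase of length $N\ge16D$ uses the following parameters.

| Parameter | Role |
|---|---|
| $\iota=\ln(9N^2\lvert X\rvert\lvert A\rvert m/\delta)$ | confidence level |
| $F=L\sqrt{DN}$, $\ E=400\iota^2F$ | error scales |
| $B=\lceil F/L^2\rceil$ | block length |
| $W=LN/(2B)$ | largest mass moved in a step |
| $H=12L$, $\ \kappa=2H/W$ | advantage bound, congestion price |
| $u_0=4\iota/B$, $\ U_0=LNu_0=8\iota W$ | initial sampling rate and ledger entry |
| $K=L\iota W+\lvert A\rvert U_0$ | deposit capacity |
| $\eta=u_0/(8H)$, $\ \theta=1/(11\iota F)$ | learning rates |

These definitions and $N\ge16D$ give
$$F\le L^2B\le2F,\qquad B\le\frac N2,\qquad W\ge1,\qquad \kappa=\frac{48B}N\ge\frac{48D}F,$$
$$LW|X|(|A|+L)+\frac{MW}L=\frac{DW}{L}\le\frac F2. \tag{2}$$

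A run maintains a ledger entry $U(z)$ and a weight $y(z)$ for each pair, and a score $S_i$ for each $i\in\{0,\dots,m\}$. Each state $x\neq x_L$ has a *deposit* of capacity $K$ and a *queue* $Q(x)$ of capacity $4LW$. We set $Q(x_L)=0$. Mass that fits in neither is added to a counter $\mathrm{Ov}$ of *overflow*. Finally, $\Sigma$ is the sum of the squared masses moved, and
$$\Psi:=\max_{0\le i\le m}S_i+L\cdot\mathrm{Ov}+\frac\kappa2\Sigma .$$
Since $S_0=0$, all three terms are nonnegative.

**Algorithm 1: `A-PD`.** For each phase $p=1,2,\dots$, set $N=N_p:=2^{p+3}D$ and $\beta=1$. Repeat the following until the phase has made $N$ steps.

1. Start a run. Set $U,S,\mathrm{Ov},\Sigma$, the queues and the deposits to zero, and set $y\equiv Wu_0$.
2. Repeat the following block until the run ends.
   - Let $\mathbf U$ be the sum of the ledgers of all runs so far, in all phases, including the current run. Set $\pi(a|x)\propto\mathbf U(x,a)$, and take it uniform where $\mathbf U(x,\cdot)=0$.
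   - Set $\nu_i\propto e^{\theta S_i}$ and $u:=U/(LN)$. Keep both fixed during the block.
   - Discard old records. Play $22B$ episodes with $(\pi,\nu)$ to obtain new ones.
   - Make $B$ steps of Algorithm 2. End the run immediately after any step at which the phase reaches $N$ steps or $\Psi\ge3E$. The second event is an *alarm*.
3. Halve $\beta$.

**Algorithm 2: one step.**

1. Set the multipliers $\lambda_i\propto e^{\theta S_i}$ and the state prices $v(x):=2(L-h(x))-Q(x)/W$.
2. Draw a pair $z=(x,a)$ with probability $u(z)$, and no pair with the remaining probability. If no pair is drawn or $Q(x)<W$, set $w=0$ and go to line 4.
3. Otherwise $z$ is *served*. Take the first unused record with label $z$, and set
$$w:=\frac{y(z)}{u(z)},\qquad\gamma:=\frac{\eta}{u(z)},\qquad \hat\Gamma:=\hat f+v(x')-v(x),$$
$$y(z)\leftarrow y(z)\exp\big(\gamma(\hat\Gamma-\kappa w+\gamma H^2)\big),\qquad U(z)\leftarrow U(z)+w,\qquad\Sigma\leftarrow\Sigma+w^2 .$$
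4. With $\bar w:=\min\{w,W/L\}$, set $S_i\leftarrow S_i+\bar w\hat g_i-\alpha_i$ for all $i$.
5. Let $\Delta:=\mathbf e_{x_0}+w(\mathbf e_{x'}-\mathbf e_x)$. At each nonterminal state, a negative entry of $\Delta$ is taken from the queue. A positive entry fills the deposit first, then the queue, and the remainder overflows. When the deposit of a state first becomes full, set the ledger entry of each of its actions to $U_0$.

Terms multiplied by $w=0$ are read as zero. If a required record is missing, or if $\lambda\not\le3\nu$ in line 1, the algorithm *fails* and keeps its current policy forever. We show that this is unlikely.

Write $U(x):=\sum_aU(x,a)$. Let $J(x)$ be the total mass that has arrived at $x$ during the run, and $\mathrm{Ov}(x)$ the part that overflowed there. If the deposit at $x$ is not full, then $U(x)=0$. Otherwise, $U(x)$ equals $|A|U_0$ plus the mass sent from $x$. Conservation of mass therefore gives, for $x\ne x_L$,
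$$U(x)\le[J(x)-L\iota W]^+,\qquad 0\le J(x)-U(x)\le K+4LW+\mathrm{Ov}(x). \tag{3}$$
Mass enters a layer only from the preceding one. Hence, after $n$ steps, the ledger entries of each layer sum to at most $n$. In particular $\sum_zu(z)\le1$, as line 2 requires.

A step costs $\mathcal O(m)$ arithmetic operations, and $B\ge|X||A|$. The amortized cost per episode is thus $\mathcal O(L+m)$.

### 5.2 Algorithm Comparison with Stradi et al. (2025)

`CPD-PO` plays the iterates of a policy optimization algorithm and uses a best-responding dual player to keep them good. `A-PD` lets its iterates oscillate and plays their running sum. Its dual player can then be a bandit learner. It updates weights on pairs, so it is not a policy optimization method in the strict sense, but it never projects onto occupancy measures.

The difficulty is that the data follow the running sum, while the internal players need feedback about the current iterate. The importance weight $w$ can be of order $\sqrt N$, and the variance of the dual estimates scales with $M\sum w^2$.

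The congestion price $-\kappa w$ resolves this. The primal learner pays $\kappa\sum w^2$, which appears with a favorable sign in the analysis and absorbs the variance terms. A fixed comparator pays little, because sending mass along a pair raises that pair's sampling rate, and the rate can double only logarithmically many times.

The deposits address the unknown transitions. A state enters the ledger only after enough mass has reached it. This certifies that the played policy visits each pair as often as the internal steps require.

## 6 Theoretical Analysis

We first relate ledgers to policies (Section 6.1). We then analyze the primal update (Section 6.2) and the Lagrangian (Section 6.3). The main guarantees are in Section 6.4 and the lower bounds in Section 6.5. All proofs are in the appendix.

### 6.1 Results on Ledgers

Consider a nonnegative vector $U$ on pairs and a number of steps $n$. Define the true inflows $\mathrm{In}(x_0):=n$ and $\mathrm{In}(x):=\sum_zU(z)P(x|z)$ for $x\ne x_0$. We call $(U,n)$ *backed* if $U(x)\le(1+1/L)\,\mathrm{In}(x)$ for all $x\ne x_L$. Its *imbalance* is
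$$\mathrm{imb}(U,n):=\sum_{x\ne x_L}|\mathrm{In}(x)-U(x)| .$$
A sum of backed ledgers is backed, and imbalance is subadditive.

**Lemma 1.** *Let $\pi(a|x)\propto U(x,a)$. For every function $c$ on pairs with values in $[0,1]$,*
$$|nV^\pi(c)-\langle U,c\rangle|\le L\cdot\mathrm{imb}(U,n).$$
*If $(U,n)$ is backed, then $nq^\pi(z)\ge U(z)/e$ for every pair $z$.*

The first claim transfers guarantees from the ledger to the played policy. The second ensures a sufficient supply of records.

**Lemma 2.** *There is an event of probability at least $1-\delta$, called the clean event, on which the algorithm never fails, the ledger of every run is always backed, and the bounds (C1)–(C9) of Appendix A hold.*

### 6.2 Primal Algorithm

Fix a run and number its steps $s=1,2,\dots$. The subscript $s$ denotes the quantities used in step $s$. We write $U_n,S_{n,i},J_n,\mathrm{Ov}_n,\Sigma_n,\Psi_n$ for the values after step $n$. The advantage of $z=(x,a)$ at step $s$ is
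$$\Gamma_s(z):=f_s(z)+\sum_{x'}P(x'|z)v_s(x')-v_s(x).$$

**Lemma 3.** *On the clean event, after any step $n$ of any run,*
$$\sum_{s\le n}\Gamma_s(z)\le9\iota HB\quad\text{for every pair }z,\qquad\qquad\sum_{s\le n}w_s\hat\Gamma_s\ge\kappa\Sigma_n-114\iota^2F .$$

The first bound covers even pairs that are never visited. A state with a short queue has a high price, so none of its actions has positive advantage. The second bound contains the term $\kappa\Sigma_n$ that pays for the importance weights.

### 6.3 Results on the Lagrangian Formulation

Let $\mathrm{Reg}_n:=n\,\mathrm{OPT}-\langle U_n,r\rangle$ be the regret of a run's ledger.

**Lemma 4.** *On the clean event, after any step $n$ of any run, $\ \beta\,\mathrm{Reg}_n+\Psi_n\le E$.*

This does not bound $\Psi_n$ by itself, since $\mathrm{Reg}_n$ may be very negative. However, an alarm implies $\mathrm{Reg}_n\le-2E/\beta$. That surplus pays for the worst possible regret of the next run, whose reward weight is $\beta/2$. The surplus cannot exceed $LN$, so there are few alarms. This argument replaces Slater's condition.

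**Lemma 5.** *On the clean event, every phase has at most $\iota$ runs. At any time in a phase, the regrets of its runs sum to at most $E$. Moreover, every run satisfies, at all times,*
$$\max_{i\in[m]}\big(\langle U_n,g_i\rangle-n\alpha_i\big)\le5E,\qquad L\cdot\mathrm{imb}(U_n,n)\le5E .$$

### 6.4 Regret and Violation

Lemma 5 holds at all times, so Lemma 1 applies to every policy that is played.

**Theorem 1.** *There is an absolute constant $C$ such that, for every feasible CMDP, every $k\in[m]$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, `A-PD` satisfies*
$$\mathrm{gap}(\pi_t)\le C\,L\sqrt{\frac{L^2|X|(|A|+L)+\lceil m/k\rceil}{t}}\;\ln^{7/2}\frac{2t|X||A|m}{\delta}\qquad\text{for all }t\ge1 .$$
*Consequently, for all $T$,*
$$\max\{R_T,V_T\}\le\sum_{t=1}^T\mathrm{gap}(\pi_t)\le\widetilde{\mathcal O}\Big(L^2\sqrt{|X|(|A|+L)T}+L\sqrt{mT/k}\Big).$$

When $m\le L^2|X|(|A|+L)$, the bound with one audit has the same order as the bound with all costs observed. When $k=m$, the dependence on $m$ is logarithmic.

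If the Slater margin is known, tightening the thresholds eventually removes all violations.

**Theorem 2.** *Suppose that $\rho>0$ is known. In phase $p$, replace $\alpha_i$ by $\alpha_i-\zeta_p$ for $i\in[m]$, where $\zeta_p:=\min\{\rho,\,35\iota_{p+1}E_{p+1}/N_p\}$ and subscripts denote phases. With probability at least $1-\delta$, every policy played after the first $\widetilde{\mathcal O}(L^2D/\rho^2)$ episodes is feasible, and for all $T$,*
$$R_T\le\widetilde{\mathcal O}\big(L^2\sqrt{DT}/\rho\big),\qquad V_T\le\widetilde{\mathcal O}\big(L^2D/\rho\big).$$
*The bound on $V_T$ does not depend on $T$, even through logarithms.*

### 6.5 Lower Bounds

**Theorem 3.** *Let $T\ge m/k$. For every algorithm, there is a CMDP with $L+1$ states, two actions and $\rho=L/2$ on which*
$$\mathbb E[R_T+V_T]\ge\frac{L}{32}\sqrt{mT/k}.$$
*This holds even if audits are chosen after observing the trajectory.*

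The dependence on $|X||A|$ is necessary already without constraints. Domingues et al. (2021) prove an expected regret of $\Omega(\sqrt{L^3\sigma|A|T})$ for MDPs with $\sigma$ states and stage-dependent transitions. Their result assumes $\sigma\ge6$, $|A|\ge2$, $T\ge L\sigma|A|$, and $\sigma=3+(|A|^j-1)/(|A|-1)$ for an integer $j\le L/3$. In loop-free form, the bound is $\Omega(L\sqrt{|X||A|T})$.

The instance of Theorem 3 can be padded with unreachable states and duplicate actions. For these problem sizes, the minimax rate is therefore $\Omega\big(L\sqrt{(|X||A|+m/k)T}\big)$. Theorem 1 matches the audit term up to logarithms. In the other term it leaves a factor of at most $L^{3/2}$, which we do not close.

Finally, call an algorithm *oblivious* if it draws the whole sequence $(\mathcal I_t)$ before the interaction. Round-robin and uniformly random audits are examples.

**Theorem 4.** *Let $\sigma\ge1$, $b\ge2$ and $T\ge\sigma bm/k$. For every oblivious algorithm, there is a CMDP with $L=2$, $|X|=\sigma+2$, $|A|=b+1$ and $\rho\ge1/3$ on which*
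$$\mathbb E[R_T+V_T]\ge\frac1{24}\sqrt{\sigma b\,mT/k}.$$

Thus the additive rate cannot be obtained by running any algorithm on a fixed rotation of audits.

## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall, 1999.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. From average-iterate to last-iterate convergence in games: A reduction and its applications. 2025.
- F. Chen, J. Zhang, Z. Wen. A near-optimal primal-dual method for off-policy learning in CMDP. NeurIPS, 2022.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
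- Y. Efroni, S. Mannor, M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.
- M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.
- S. Hait, P. Li, H. Luo, M. Zhang. Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363, 2026.
- Y. Jin, A. Sidford. Efficiently solving MDPs with stochastic mirror descent. ICML, 2020.
- T. Kitamura et al. A policy gradient primal-dual algorithm for constrained MDPs with uniform PAC guarantees. 2024.
- C. Liu, Y. Li, L. F. Yang. Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076, 2026.
- J. Liu, Y. Li, R. Wang, L. F. Yang. Uniform last-iterate guarantee for bandits and reinforcement learning. NeurIPS, 2024.
- A. Müller, P. Alatur, V. Cevher, G. Ramponi, N. He. Truly no-regret learning in constrained MDPs. ICML, 2024.
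- A. Sinha, R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. NeurIPS, 2024.
- F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti. Optimal strong regret and violation in constrained MDPs via policy optimization. ICLR, 2025.
- L. Tassiulas, A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control*, 1992.
- N. P. Tran et al. Last-iterate guarantees for online reinforcement learning in structured constrained MDPs. arXiv:2609.32933, 2026.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. ICLR, 2023.
- K. Yu, H. Wei, D. Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927, 2026.
- Y. Zhang. Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656, 2026.
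- Z. Zhou. Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497, 2026.
- Q. Zuo, Z. Wang, F. He. Near-constant strong violation and last-iterate convergence for online CMDPs via decaying safety margins. arXiv:2602.10917, 2026.

# Appendix

Appendix A establishes the confidence bounds. Appendix B proves Lemmas 1–5 and Theorems 1–2. Appendix C proves the lower bounds.

## A Confidence Bounds

We analyze an *ideal process* in which a missing record is replaced by an independent record drawn from the true conditional law given its label. The ideal process stops if $\lambda\not\le3\nu$. It agrees with the algorithm until the first failure.

Given the labels of a batch, the remaining contents of its records are independent and have the conditional laws of Section 4. We reveal the labels when the batch is collected, and the contents of a record only when it is used. With this filtration, (1) holds at each step conditionally on the past and on the drawn pair $z_s$. These also determine $w_s$.

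Call $z=(x,a)$ *awake* at a step if $u(z)>0$ and $Q(x)\ge W$. An awake pair is served with probability $u(z)$.

**Lemma 6.** *Whenever a pair is served, $|\hat\Gamma_s|\le H$, $\ \gamma_sH\le1/8$ and $w_s\le W$.*

*Proof.* Prices lie in $[-4L,2L]$ and $|\hat f_s|\le6$, so $|\hat\Gamma_s|\le H$. A positive rate $u(z)$ is at least $u_0$, so $\gamma_sH\le1/8$.

We show that $y(z)\le W\max\{u(z),u_0\}$ throughout a run. This holds initially, and $u(z)$ never decreases during the run. Suppose $z$ is served. If $\kappa w_s\ge9H/8$, the exponent in line 3 is nonpositive. Otherwise, the updated ratio $y(z)/u(z)$ is at most $\frac{9H}{8\kappa}e^{9/64}\le\frac{2H}\kappa=W$. ∎

In particular, queues never become negative. For $x\ne x_0$, define the transition noise
$$\xi_n(x):=J_n(x)-\sum_{s\le n}w_sP(x|z_s),$$
and set $\xi_n(x_0):=0$.

**Lemma 7.** *With probability at least $1-\delta$, the ideal process satisfies the following. After every step $n$ of every run, for all pairs $z$, all $i\in[m]$ and all $x\neq x_0$, with sums over $s\le n$,*

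$$\eta\sum_{s:\,z\text{ awake}}\Gamma_s(z)\le\sum_{s:\,z\text{ served}}\gamma_s(\hat\Gamma_s+\gamma_sH^2)+\iota, \tag{C1}$$

$$\sum_s w_s\big(\hat f_s-f_s(z_s)\big)\le\frac\kappa8\Sigma_n+2\iota F, \tag{C2}$$

$$\max_{0\le j\le m}S_{n,j}\le\sum_s\langle\lambda_s,w_sg(z_s)-\alpha\rangle+\frac\kappa{240}\Sigma_n+23\iota^2F, \tag{C3}$$

$$\sum_s\bar w_s\big(g_i(z_s)-\hat g_{s,i}\big)\le\frac\kappa{240}\Sigma_n+11\iota^2F, \tag{C4}$$

$$J_n(x)\le\Big(1+\frac1L\Big)\sum_sw_sP(x|z_s)+L\iota W, \tag{C5}$$

$$L\|\xi_n\|_1\le\frac\kappa2\Sigma_n+\iota F. \tag{C6}$$

*Moreover, every block satisfies the following.*

- *(C7) Over every initial segment of the block, $\sum_s\bar w_s\hat g_{s,i}\le2\sum_sw_s+\iota F$ for all $i$.*
- *(C8) Each pair $z$ is drawn at most $2Bu(z)$ times.*
- *(C9) If the ledgers of all runs are backed at the start of the block, its batch has at least $2Bu(z)$ records with label $z$, for every $z$.*

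*Proof.* We use Ville's inequality in the following form. If $(Y_s)$ is adapted and $\mathbb E[e^{Y_s}\mid\text{past}]\le1$, then, with probability at least $1-e^{-c}$, we have $\sum_{s\le n}Y_s\le c$ for all $n$. Runs and blocks begin at stopping times, so we apply it conditionally on their start. We take $c=\iota$ unless stated otherwise. For (C2)–(C7), expectations are also conditional on $z_s$.

*(C1).* Let $\chi_s:=\gamma_s\hat\Gamma_s$ if $z$ is served, and $\chi_s:=0$ otherwise. When $z$ is awake, $\mathbb E\chi_s=\eta\Gamma_s(z)$. Since $|\chi_s|\le1/8$, we have $e^{-\chi_s-\chi_s^2}\le1-\chi_s$, and hence $\mathbb Ee^{-\chi_s-\chi_s^2}\le e^{-\eta\Gamma_s(z)}$. Apply Ville's inequality over the awake steps, and use $|\hat\Gamma_s|\le H$.

*(C2).* The variable $\hat f_s$ lies in an interval of length $7$. Hoeffding's lemma gives
$$\mathbb Ee^{\tau w_s(\hat f_s-f_s(z_s))}\le e^{49\tau^2w_s^2/8}.$$
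Take $\tau=\kappa/49$. By (2), $\iota/\tau\le2\iota F$.

*(C3).* Let $\Phi_s:=\sum_{j=0}^me^{\theta S_{s,j}}$. By (2), both $\bar w_s\hat g_{s,j}$ and $\alpha_j$ lie in $[0,F]$. Using (1), $\bar w_s\le w_s$, and $e^a\le1+a+a^2$ for $|a|\le1$, we obtain
$$\mathbb E\frac{\Phi_s}{\Phi_{s-1}}\le\exp\Big(\theta\langle\lambda_s,w_sg(z_s)-\alpha\rangle+\theta^2(2Mw_s^2+L^2)\Big).$$
Also, $\theta\max_jS_{n,j}\le\ln\Phi_n$ and $\ln\Phi_0\le\iota$. Ville's inequality therefore gives (C3) with error term $2M\theta\Sigma_n+\theta L^2N+2\iota/\theta$. Finally, $2M\theta\le\kappa/240$ by (2), $\ \theta L^2N\le F$, and $2\iota/\theta=22\iota^2F$.

*(C4).* The same expansion gives $\mathbb Ee^{-\theta\bar w_s\hat g_{s,i}}\le\exp(-\theta\bar w_sg_i(z_s)+2M\theta^2w_s^2)$.

*(C5).* Let $\chi_s:=w_s\mathbf 1\{x'_s=x\}/(LW)\in[0,1/L]$. Then $\mathbb Ee^{\chi_s}\le\exp((1+1/L)\mathbb E\chi_s)$.

*(C6).* Fix $\omega\in\{-1,1\}^X$. The increment of $L\langle\omega,\xi_s\rangle$ is centered and lies in an interval of length $2Lw_s$. Apply Hoeffding's lemma with parameter $\kappa/L^2$, and take $c=\iota+|X|$. This gives
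$$L\langle\omega,\xi_n\rangle\le\frac\kappa2\Sigma_n+\frac{L^2(\iota+|X|)}{\kappa}\le\frac\kappa2\Sigma_n+\iota F .$$
A union bound over $\omega$ has total failure probability at most $e^{-\iota}$.

*(C7).* Let $\chi_s:=\bar w_s\hat g_{s,i}/F\in[0,1]$. Then $\mathbb Ee^{\chi_s}\le e^{2w_s/F}$.

*(C8).* If $u(z)>0$, then $Bu(z)\ge4\iota$. The number of draws is dominated by a binomial variable of mean $Bu(z)$. By the Chernoff bound, it exceeds $2Bu(z)$ with probability at most $e^{-Bu(z)/3}\le e^{-\iota}$.

*(C9).* The total number of steps in all phases so far is at most $2N$. If the ledgers are backed, Lemma 1 gives $q^\pi(z)/L\ge u(z)/(2e)$. The number of records with label $z$ is thus binomial with mean at least $22Bu(z)/(2e)\ge4Bu(z)$. For $u(z)>0$, it falls below $2Bu(z)$ with probability at most $e^{-Bu(z)/2}\le e^{-\iota}$.

A phase has at most $N$ runs and $N$ blocks. It therefore involves at most $N(3|X||A|+|X|+2m+3)\le9N|X||A|m$ bad events, each of probability at most $e^{-\iota}$. Their union has probability at most $\delta/N$. Summing over phases completes the proof. ∎

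## B Proofs of the Upper Bounds

### B.1 Ledgers

**Proof of Lemma 1.** Let $\phi(x)\in[0,L]$ be the value of $\pi$ for $c$ from state $x$. The Bellman equation and $\pi(a|x)\propto U(x,a)$ give
$$\sum_{z=(x,a)}U(z)\Big(c(z)+\sum_{x'}P(x'|z)\phi(x')-\phi(x)\Big)=0 .$$
Rearranging,
$$\langle U,c\rangle-n\phi(x_0)=\sum_{x\ne x_L}\phi(x)\big(U(x)-\mathrm{In}(x)\big).$$
This proves the first claim.

For the second, we show by induction that $nq^\pi(x)\ge(1+1/L)^{-h}\,\mathrm{In}(x)$ on layer $h$. This holds for $h=0$. If it holds on layer $h<L$, backing gives $nq^\pi(x,a)\ge(1+1/L)^{-h-1}U(x,a)$ there. Multiplying by $P(x'|x,a)$ and summing gives the claim on layer $h+1$. Since $(1+1/L)^L\le e$, the bound for pairs follows. ∎

**Proof of Lemma 2.** Take the event of Lemma 7 as the clean event. Backing follows from (3) and (C5), together with $J_n(x_0)=n$. By (C8) and (C9), no record is ever missing.

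It remains to check that $\lambda_s\le3\nu$. During a block, the mass sent from a layer is at most its initial queue content plus the mass arriving from the preceding layer. By induction on layers, it is at most $B+4LW|X|$. By (2), the total mass moved in a block is thus at most $LB+4L^2W|X|\le4F$.

Apply (C7) to the steps of the block that precede $s$. No score has increased by more than $(8+\iota)F$, and none has decreased by more than $LB\le2F$. Therefore
$$\lambda_{s,i}/\nu_i\le e^{\theta(10+\iota)F}\le e<3 .$$
The ideal process thus never stops, and it coincides with the algorithm. ∎

### B.2 Primal Algorithm

**Proof of Lemma 3.** Fix $z=(x,a)$. We first show that
$$\sum_{s:\,z\text{ served}}\frac{w_s}{u_s(z)}\le LN\iota. \tag{4}$$
Consider a block that starts with $U(z)=U^->0$ and ends, or currently stands, at $U(z)=U^+$. By (C8) and Lemma 6,
$$U^+-U^-\le2Bu(z)W=U^- .$$
Since $\tau\le\log_2(1+\tau)$ on $[0,1]$, the block contributes
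$$LN\,\frac{U^+-U^-}{U^-}\le LN\log_2\frac{U^+}{U^-}.$$
These terms telescope. A positive ledger entry lies between $U_0\ge1$ and $N$, and $\log_2N\le\iota$. This proves (4).

*First bound.* Taking logarithms in the update of $y(z)$ gives
$$\sum_{s:\,z\text{ served}}\gamma_s(\hat\Gamma_s+\gamma_sH^2)=\ln\frac{y(z)}{Wu_0}+\eta\kappa\sum_{s:\,z\text{ served}}\frac{w_s}{u_s(z)},$$
where $y(z)$ is the value after step $n$. The logarithm is zero if $z$ was never served. Otherwise $y(z)\le W$ by the proof of Lemma 6, so the logarithm is at most $\ln(1/u_0)\le\iota$. By (C1) and (4),
$$\sum_{s:\,z\text{ awake}}\Gamma_s(z)\le\frac{2\iota}\eta+\kappa LN\iota=4HB+4\iota HB .$$

There are two kinds of steps at which $z$ is not awake.

- If $Q(x)<W$, then $v_s(x)\ge2(L-h(x))-1$, while every successor has price at most $2(L-h(x))-2$. Since $f_s\le1$, we get $\Gamma_s(z)\le0$.
- If $Q(x)\ge W$ and $u(z)=0$, then the deposit at $x$ became full during the current block. This occurs in at most one block of the run, and contributes at most $HB$.

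The total is at most $9\iota HB$.

*Second bound.* When $z$ is served, let $\chi_s$ be the exponent in its update. By Lemma 6, $|\chi_s|\le\frac{25}8\gamma_sH\le1$. Use $e^{\chi_s}\le1+\chi_s+\chi_s^2$ and $y(z)\gamma_s=\eta w_s$. The increase of $y(z)$ is then at most
$$\eta w_s\big(\hat\Gamma_s-\kappa w_s+11\gamma_sH^2\big).$$
The weight starts at $Wu_0$ and stays positive. Together with (4), this gives
$$\sum_{s:\,z\text{ served}}w_s(\hat\Gamma_s-\kappa w_s)\ge-\frac{Wu_0}\eta-11\eta H^2LN\iota=-8HW-11\iota^2HW .$$
Sum over pairs. By (2), $19\iota^2HW|X||A|\le114\iota^2F$. ∎

### B.3 The Lagrangian

**Proof of Lemma 4.** All sums are over $s\le n$.

*The optimal policy.* Prices telescope along a trajectory, and $\pi^*$ is feasible. Hence
$$\langle q^{\pi^*},\Gamma_s\rangle=V^{\pi^*}(f_s)-v_s(x_0)\ge\beta\,\mathrm{OPT}-\langle\lambda_s,\alpha\rangle-v_s(x_0).$$
The entries of $q^{\pi^*}$ sum to $L$. Lemma 3 and $9\iota LHB\le216\iota F$ therefore give
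$$\beta n\,\mathrm{OPT}-\sum_s\langle\lambda_s,\alpha\rangle\le\sum_sv_s(x_0)+216\iota F. \tag{5}$$

*The queues.* Fix $x\ne x_L$. Split $\Delta_s(x)$ into its deposit, queue and overflow parts.

- The deposit parts sum to at most $K$, and are priced at no more than $2L$.
- Overflow requires $Q(x)>4LW-W$, because $\Delta_s(x)\le W$. It is therefore priced at no more than $-2L+1\le-L$.
- For the queue parts, let $\phi(Q):=2(L-h(x))Q-Q^2/(2W)$. Then $\phi(0)=0$ and $\phi\le2L^2W$. If the queue moves from $Q$ to $Q'$, then $|Q'-Q|\le|\Delta_s(x)|$ and
$$v_s(x)(Q'-Q)=\phi(Q')-\phi(Q)+\frac{(Q'-Q)^2}{2W}.$$

Sum over states and steps, using $\|\Delta_s\|_2^2\le1+2w_s^2$, $\ v_s(x_L)=0$ and (2):
$$\sum_s\langle v_s,\Delta_s\rangle\le2LK|X|+2L^2W|X|+\frac N{2W}+\frac{\Sigma_n}W-L\,\mathrm{Ov}_n\le11\iota F+\frac\kappa{24}\Sigma_n-L\,\mathrm{Ov}_n. \tag{6}$$

*Combination.* By definition,
$$v_s(x_0)=w_s\hat f_s+\langle v_s,\Delta_s\rangle-w_s\hat\Gamma_s .$$
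Substitute this in (5). Bound the three resulting sums by (C2), (6) and Lemma 3, respectively. After expanding $f_s$, we obtain
$$\beta\Big(n\,\mathrm{OPT}-\sum_sw_sr(z_s)\Big)+\sum_s\langle\lambda_s,w_sg(z_s)-\alpha\rangle+L\,\mathrm{Ov}_n+\frac{5\kappa}6\Sigma_n\le343\iota^2F .$$
Finally, apply (C3) and $\langle U_n,r\rangle\ge\sum_sw_sr(z_s)$. This gives $\beta\,\mathrm{Reg}_n+\Psi_n\le366\iota^2F\le E$. ∎

**Proof of Lemma 5.**

*Number of runs and regret.* Index the runs of a phase by $j=0,1,\dots$, so that $\beta=2^{-j}$. By Lemma 4, run $j$ always has regret at most $2^jE$. If it ends in an alarm, its regret is at most $-2^{j+1}E$.

Every run has regret at least $-LN$. An alarm in run $j$ thus implies $2^{j+1}\le LN/E\le N/400$. Hence there are at most $\log_2N\le\iota$ runs. During run $j$, the regrets of the phase sum to at most
$$-\sum_{j'<j}2^{j'+1}E+2^jE=(2-2^j)E\le E .$$

*Violation.* By (2), one step increases $\Psi$ by at most
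$$2MW/L+2LW+\kappa W^2/2\le8F\le E .$$
The alarm rule therefore ensures $\Psi_n\le4E$ at all times.

Next, $w-\bar w\le Lw^2/(4W)=\kappa w^2/96$. The initial ledger entries sum to at most $|X||A|U_0\le4\iota F/L$. By (C4),
$$\langle U_n,g_i\rangle-n\alpha_i\le S_{n,i}+\Big(\frac1{96}+\frac1{240}\Big)\kappa\Sigma_n+15\iota^2F\le\Psi_n+E\le5E .$$

*Imbalance.* We have $\mathrm{In}(x_0)=J_n(x_0)$. At any other state, $\mathrm{In}(x)$ equals $J_n(x)-\xi_n(x)$ plus the inflow from the initial ledger entries. By (3), (C6) and (2),
$$L\cdot\mathrm{imb}(U_n,n)\le L|X||A|U_0+L\|\xi_n\|_1+L|X|(K+4LW)+L\,\mathrm{Ov}_n\le\Psi_n+11\iota F\le5E .$$
∎

### B.4 Regret and Violation

**Proof of Theorem 1.** Work on the clean event. A phase has at most $N/B+\iota$ blocks, because each run has at most one incomplete block. It therefore has at most $22(N+\iota B)\le33\iota N$ episodes. If episode $t$ belongs to phase $p$, then
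$$t\le66\,\iota_pN_p. \tag{7}$$

For $p=1$, the claim follows from (7), $N_1=16D$ and $\mathrm{gap}(\pi_t)\le L$.

Let $p\ge2$, and let $(\mathbf U,\mathbf n)$ be the sum of the ledgers that defines $\pi_t$. Then $t\ge\mathbf n\ge N_p/2$. By Lemma 5, each phase $p'\le p$ contributes at most $5\iota_{p'}E_{p'}$ to each of
$$\mathbf n\,\mathrm{OPT}-\langle\mathbf U,r\rangle,\qquad\langle\mathbf U,g_i\rangle-\mathbf n\alpha_i,\qquad L\cdot\mathrm{imb}(\mathbf U,\mathbf n).$$
The quantities $\iota_{p'}E_{p'}$ grow by a factor of at least $\sqrt2$ per phase. Lemma 1 thus gives
$$\mathbf n\cdot\mathrm{gap}(\pi_t)\le10\sum_{p'\le p}\iota_{p'}E_{p'}\le35\,\iota_pE_p. \tag{8}$$
By (7) and (8), $\mathrm{gap}(\pi_t)=\mathcal O\big(\iota_p^{7/2}L\sqrt{D/t}\big)$.

In both cases, $N_p\le\max\{2t,16D\}$ and $L\le|X|$ imply $\iota_p=\mathcal O(\ln(2t|X||A|m/\delta))$. Summing over $t\le T$ gives the cumulative bound. ∎

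**Proof of Theorem 2.** Occupancy measures form a convex set. Mix that of $\pi^*$ with that of a policy of margin $\rho$, giving the latter weight $\zeta_p/\rho$. This shows that the tightened problem of phase $p$ is feasible and has value at least $\mathrm{OPT}-L\zeta_p/\rho$. Its thresholds remain in $[0,L]$, because $\alpha_i\ge\rho$. Lemmas 2–5 therefore apply to each phase with its own thresholds and optimal value.

For an episode $t$ in phase $p\ge2$, the derivation of (8) now gives
$$\mathbf n\big(V^{\pi_t}(g_i)-\alpha_i\big)\le35\iota_pE_p-\zeta_{p-1}N_{p-1},$$
$$\mathbf n\big(\mathrm{OPT}-V^{\pi_t}(r)\big)\le35\iota_pE_p+\frac L\rho\sum_{p'\le p}\zeta_{p'}N_{p'} .$$

The second inequality bounds the suboptimality by $\widetilde{\mathcal O}\big((L^2/\rho)\sqrt{D/t}\big)$. The first phase is handled as before, and the regret bound follows.

The right side of the first inequality vanishes whenever $35\iota_pE_p\le\rho N_{p-1}$. This holds for all $N_p$ above a threshold of order $\widetilde{\mathcal O}(L^2D/\rho^2)$. By (7), only the first $t_0=\widetilde{\mathcal O}(L^2D/\rho^2)$ episodes can violate a constraint. Their total violation is $\widetilde{\mathcal O}(L\sqrt{Dt_0})=\widetilde{\mathcal O}(L^2D/\rho)$. ∎

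## C Proofs of the Lower Bounds

We use the chain rule for relative entropy, Pinsker's inequality, and the bound
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12\pm\varepsilon)\big)\le4\varepsilon^2\qquad\text{for }0\le\varepsilon\le\tfrac14 .$$

**Proof of Theorem 3.** Take one state per layer, and thresholds $\alpha_i=L/2$. Action $0$ has zero reward and zero costs. Action $1$ has reward $1$. Its cost for constraint $i$ is a Bernoulli variable $Y_i$, drawn once per episode and shared by all layers. The $Y_i$ are independent.

Let $\varepsilon:=\frac14\sqrt{m/(kT)}$. In instance $0$, every $Y_i$ has mean $1/2$. Choose a constraint $j$ that is audited at most $kT/m$ times in expectation in this instance. In instance $j$, raise the mean of $Y_j$ to $1/2+\varepsilon$. The laws of the two interactions have relative entropy at most $4\varepsilon^2kT/m=1/4$. Their total variation distance is thus below $1/2$.

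Let $\varphi$ be the fraction of episodes with $V^{\pi_t}(r)\ge L(1-\varepsilon/2)$. In instance $0$ we have $\mathrm{OPT}=L$, so $R_T\ge L\varepsilon T(1-\varphi)/2$. In instance $j$, each episode counted by $\varphi$ violates constraint $j$ by at least
$$L\big[(1-\varepsilon/2)(1/2+\varepsilon)-1/2\big]\ge L\varepsilon/2 .$$
Hence $V_T\ge L\varepsilon T\varphi/2$ there.

Since $\mathbb E_0[1-\varphi]+\mathbb E_j[\varphi]\ge1/2$, one of the two instances has $\mathbb E[R_T+V_T]\ge L\varepsilon T/8$. ∎

**Proof of Theorem 4.** Let $\varepsilon:=\frac16\sqrt{\sigma bm/(kT)}\le1/6$, and set every threshold to $1/2-\varepsilon$. The initial state has zero reward and costs, and leads uniformly to one of $\sigma$ middle states. Each middle state has a null action, with zero reward and costs, and $b$ risky actions with reward $1$.

Because the audits are oblivious, some constraint $j$ is audited at most $kT/m$ times in expectation, whatever the costs are. Give all other constraints zero costs. For constraint $j$, one risky action $a^*(x)$ at each middle state has cost $\mathrm{Ber}(1/2-\varepsilon)$. The other risky actions have cost $\mathrm{Ber}(1/2)$. Thus $\mathrm{OPT}=1$ and $\rho\ge1/3$.

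Suppose a policy plays the null action with probability $\mu_0$, and a risky action other than $a^*(x)$ with probability $\mu_1$. Its suboptimality is $\mu_0$, and its violation is at least $\varepsilon\mu_1-\mu_0/2$. Their sum is at least $\varepsilon(\mu_0+\mu_1)$. With $\bar\pi:=\frac1T\sum_t\pi_t$, we obtain
$$R_T+V_T\ge\frac{\varepsilon T}{\sigma}\sum_{x\in X_1}\big(1-\bar\pi(a^*(x)|x)\big). \tag{9}$$

Draw the actions $a^*(x)$ independently and uniformly. Fix $x$, and condition on the choices at the other states. Let $\mathbb E_a$ refer to the instance with $a^*(x)=a$. Let $\mathbb E_0$ refer to the environment in which all risky actions at $x$ have mean cost $1/2$.

Let $n_a$ count the episodes that visit $(x,a)$ and audit $j$. The middle state is independent of the audit schedule, so $\sum_a\mathbb E_0n_a\le kT/(m\sigma)$. Pinsker's and Jensen's inequalities give, with sums over risky actions,
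$$\frac1b\sum_a\mathbb E_a\bar\pi(a|x)\le\frac1b+\frac1b\sum_a\sqrt{2\varepsilon^2\,\mathbb E_0n_a}\le\frac12+\sqrt{\frac{2\varepsilon^2kT}{m\sigma b}}\le\frac34 .$$
By (9), the average of $\mathbb E[R_T+V_T]$ over the choice of $a^*$ is at least $\varepsilon T/4$. Some instance attains this value. ∎
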